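# The least informative dynamics of underdamped stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately a force can be inferred from an underdamped Langevin trajectory depends on the information that the trajectory carries. We ask how small this information can be once the histogram of positions is known, for constant isotropic noise and arbitrary forces. For confined systems, we prove a sharp lower bound in terms of the entropy of the histogram. For a smooth modulation of small amplitude $\epsilon$ in a periodic box, we determine the minimal information rate to leading order in every dimension. It scales as $\epsilon^{4/3}$, with a prefactor given by a variational problem in velocity space. In systems that approach this minimum, a fixed number of bounded orthonormal basis functions detects, to leading order, only a force depending on velocity, and captures at most one third of the information. On a ring, this force is dry friction. For $N$ particles with weak pair correlations along the coordinate axes, we solve the problem exactly. The force is then pure velocity alignment, although only positions were constrained.

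---

Stochastic equations of motion are now routinely fitted to tracked cells, insects and birds. The quality of such a fit depends on how strongly the force has marked the data. For overdamped systems, Frishman and Ronceray [1] measured this by the rate at which a trajectory becomes distinguishable from force-free motion. Brückner, Ronceray and Broedersz [2] carried this quantity over to inertial systems in their method, Underdamped Langevin Inference (ULI). They estimate the relative squared error of a fit with $N_b$ parameters as $N_b/2I_b$, where $I_b$ is the information captured by the basis. However, $I_b$ is known only after the fit. Does the histogram of positions alone guarantee some information? And which dynamics gives away the least?

Without inertia, the answer is classical. The minimal rate is a multiple of the Fisher information of the histogram, and it is attained at thermal equilibrium [1,3]. With inertia, the velocity distribution is left free, and the force can exploit this freedom. The corresponding large-deviation functional is known for the full phase-space density [4]. The equivalent control problem has been studied for Gaussian states [5,6], and for steering between two distributions in finite time [7,8]. To our knowledge, the minimum over all steady states with a given non-Gaussian position marginal has not been evaluated.

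Here, we bound this minimum sharply for confined systems and compute it for weakly structured ones. We also identify the forces that approach it, and what ULI would report about them. All proofs are in the Supplementary Material.

We consider positions in $\mathbb R^d$ or in the periodic box $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, obeying

$$\dot x=v,\qquad \dot v=F(x,v)+\sigma\xi(t),\tag{1}$$

with unit white noise $\xi$ and a constant $\sigma>0$. A *steady state* is a probability measure $P$ on phase space and a force $F\in L^2(P)$ that solve the stationary Fokker–Planck equation weakly. Brackets denote averages over $P$. The information rate, and its minimum at fixed histogram, are

$$C=\frac{\langle|F|^2\rangle}{2\sigma^2},\qquad C_{\min}(\rho)=\inf\{C:\ P\text{ has position marginal }\rho\}.\tag{2}$$

For an orthonormal basis $c_1,\dots,c_{n_b}$, ULI estimates the $N_b=dn_b$ coefficients $\langle Fc_\alpha\rangle$. These carry the information $I_b=\tau C_b$ in a time $\tau$, where $C_b=\sum_\alpha|\langle Fc_\alpha\rangle|^2/2\sigma^2$. We have $C_b\le C$, with equality if the basis spans the force. Our statements concern these exact projections, not their discrete estimators. We write $\mathcal J(f)=\int|\nabla f|^2/f$ for the Fisher information of a density.

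**Confined systems –** We first show that no force can confine a particle without revealing itself.

**Theorem 1.** *Let $\rho$ be a density on $\mathbb R^d$ with finite variance and finite entropy $H=-\int\rho\log\rho$, and set $\ell=e^{H/d}/\sqrt{2\pi e}$. Then*

$$C_{\min}(\rho)\ge\frac{3d}{8}\Big(\frac\sigma\ell\Big)^{2/3}.\tag{3}$$

*Equality holds for the centred isotropic Gaussian, with $F=-\gamma v-\frac12\gamma^2x$ and $\gamma=(\sigma/\ell)^{2/3}$.*

With the root-mean-square width in place of $\ell$, this is the classical optimal regulator of a double integrator [5]. The entropic length $\ell$ is never larger than that width, and it is much smaller for a histogram with narrow, distant peaks. If the basis spans the force, the error estimate of Ref. [2] is therefore at most $(4n_b/3\tau)(\ell/\sigma)^{2/3}$.

**Weak spatial structure –** We now turn to a nearly uniform histogram in the periodic box,

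$$\rho=1+\epsilon g,\qquad g(x)=\sum_{k\ne0}g_ke^{ik\cdot x},\tag{4}$$

where $g\not\equiv0$ is smooth and real, and the box has unit measure. An overdamped system can sustain this pattern with $C\propto\epsilon^2$. A thermal underdamped system, $F=T\nabla\log\rho-\sigma^2v/2T$, has

$$C=\frac{T^2\mathcal J(\rho)}{2\sigma^2}+\frac{d\sigma^2}{8T},$$

which is of order $\epsilon^{2/3}$ at the best temperature $T$. The true minimum follows neither law.

For a velocity density $f$ with finite Fisher information, let $m_k(f)$ be the density at zero of the component along $\hat k=k/|k|$. Define

$$W(f)=\frac18\mathcal J(f)+\frac1{4\pi}\sum_{k:\,g_k\neq0}\frac{|k|\,|g_k|^2}{m_k(f)},\qquad \Phi(g)=\inf_fW(f).\tag{5}$$

**Theorem 2.** *For fixed $g$ and $\sigma$, we have $0<\Phi(g)<\infty$ and*

$$\lim_{\epsilon\downarrow0}\frac{C_{\min}(1+\epsilon g)}{\sigma^{2/3}\epsilon^{4/3}}=\Phi(g).\tag{6}$$

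*The limit is unchanged if only smooth bounded forces with bounded derivatives are allowed.*

The exponent has a simple interpretation. Keeping speeds below $V$ costs a rate of order $V^{-2}$. A pattern is cheaply imprinted only on particles that move slowly across its crests. These form a fraction of order $1/V$, so they must be modulated strongly, at a cost of order $\epsilon^2V$. The two costs balance at $V\sim\epsilon^{-2/3}$.

The special role of slow particles is familiar from velocity averaging [9], which is also the origin of the weight $|k|$. It appears as well in Clark's limit theorem for a particle in a periodic potential [10], which involves the local time at zero velocity.

**What inference recovers –** We call a family of steady states with histograms (4) *near-minimal* if $C/C_{\min}\to1$ as $\epsilon\downarrow0$. Its typical force is of order $\epsilon^{2/3}$.

**Theorem 3.** *For every near-minimal family, there are forces $F_0(v)$, depending on $\epsilon$ but not on position, such that*

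$$\langle|F-F_0|\rangle=o(\epsilon^{2/3})\tag{7}$$

*and $\langle|F_0|^2\rangle/2\sigma^2=(\frac13+o(1))\,C$. Consider orthonormal bases of fixed size, possibly depending on $\epsilon$, whose functions are uniformly bounded, or more generally have uniformly integrable squares. Then*

$$\langle Fc_\alpha\rangle=\langle F_0c_\alpha\rangle+o(\epsilon^{2/3}),\qquad C_b\le\Big(\frac13+o(1)\Big)C.\tag{8}$$

Thus, the force that builds the pattern escapes every such basis at leading order. It is small in mean, but not in mean square, because it acts strongly during rare slow passages. The fraction $1/3$ depends neither on the pattern nor on the dimension.

**Dry friction –** To evaluate $\Phi$, we introduce

$$E=\sum_k|k||g_k|^2,\qquad \nu_k=\frac{|k||g_k|^2}{E},\qquad S(v)=\sum_k\nu_k\,\mathrm{sgn}(\hat k\cdot v)\,\hat k.$$

The anisotropy of the pattern is measured by $r=\max_{|e|=1}\sum_k\nu_k|\hat k\cdot e|$. It lies between $1$ and the average $r_d$ of $|e_1|$ over the unit sphere; for instance, $r_3=1/2$.

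**Theorem 4.** *For every $g$,*

$$\frac32\Big(\frac{E}{4\pi r}\Big)^{2/3}\le\Phi(g)\le\frac32\Big(\frac{E}{4\pi r_d}\Big)^{2/3}.\tag{9}$$

*If the left inequality is an equality, every near-minimal family satisfies Eqs. (7) and (8) with*

$$F_0(v)=-\Big(\frac{\sigma^4\epsilon^2E}{4\pi r^4}\Big)^{1/3}S(v).\tag{10}$$

On a ring, $r=r_1=1$, so the bounds coincide:

$$C_{\min}\sim\frac32\Big(\frac{\sigma\epsilon^2E}{4\pi}\Big)^{2/3},\qquad F_0=-\Big(\frac{\sigma^4\epsilon^2E}{4\pi}\Big)^{1/3}\mathrm{sgn}\,v.\tag{11}$$

Whatever the shape of the pattern, the least informative dynamics therefore looks like Brownian motion with dry friction [11]. In higher dimensions, the bounds merge as the weights $\nu_k$ become isotropic in direction.

**Collective systems –** Finally, we consider $N\ge2$ particles in $\mathbb T^D$, so that $d=ND$. We prescribe weak pair correlations along the axes,

$$g=\sum_{i<j}\sum_{\mu=1}^Dh(x_{i\mu}-x_{j\mu}),\tag{12}$$

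where $h\not\equiv0$ is smooth, real, even and of zero mean. For $D=1$, this is a general pair correlation. Let $E_h=\sum_n|n||h_n|^2$. The force is not assumed to be pairwise or symmetric.

**Theorem 5.** *For the pattern (12), at fixed $N$ and $D$,*

$$\Phi=\frac38\,DN(N-1)\Big(\frac{3E_h^2}{\pi^2(N+1)}\Big)^{1/3}.\tag{13}$$

*Every near-minimal family satisfies Eqs. (7) and (8) with*

$$F_{0,i\mu}=\frac12\Big(\frac{9\sigma^4\epsilon^2E_h}{\pi(N+1)^2}\Big)^{1/3}\sum_{j\ne i}\mathrm{sgn}(v_{j\mu}-v_{i\mu}).\tag{14}$$

Equation (14) is an alignment rule: each particle accelerates towards the velocity of every other. In the flocks of Refs. [2,8], alignment is part of the model. Here, it emerges from a constraint on positions alone. If a basis as in Theorem 3 spans this rule, the projected force is, to leading order, pure alignment with no cohesion. The optimal velocity distribution is the square of McGuire's bound state of attractive bosons [12], with velocities in place of positions.

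In summary, a position histogram forces a definite amount of information into an underdamped trajectory. For weak patterns, this amount obeys a $4/3$ law, and the systems that approach it hide two thirds of it from bounded bases of fixed size. We have not determined $C_{\min}$ at finite amplitude, for multiplicative noise, or when $N\to\infty$ at fixed $\epsilon$.

---

# Supplementary Material

We collect basic facts (section 1), prove Theorem 1 (section 2), and derive the lower and upper bounds of Theorem 2 (sections 3 and 4). We then prove Theorem 3 (section 5) and Theorems 4 and 5 (section 6).

## 1 Steady states and velocity densities

Replacing $(t,v,F)$ by $(\sigma^{2/3}t,\sigma^{-2/3}v,\sigma^{-4/3}F)$ sets the noise to one and divides $C$ by $\sigma^{2/3}$. We therefore take $\sigma=1$. With $\mathcal L=v\cdot\nabla_x+\frac12\Delta_v$, a steady state satisfies

$$\langle\mathcal Lu+F\cdot\nabla_vu\rangle=0\tag{S1}$$

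for all $u\in C_c^\infty$. On $\mathbb T^d$, cutoffs $\chi(v/n)$ extend this to smooth $u$ with bounded $\nabla_vu$ and $\mathcal Lu$. On $\mathbb R^d$, the cutoffs $\chi_n=\chi(x/n^2,v/n)$ do the same if $u$ is also bounded, since $v\cdot\nabla_x\chi_n=O(1/n)$.

A density $p$ on the line obeys $2\sup p\le\int|p'|\le\mathcal J(p)^{1/2}$ and $\int p'^2\le\mathcal J(p)\sup p$. Hence

$$\sup p\le\tfrac12\mathcal J(p)^{1/2},\qquad|p(s)-p(0)|\le\mathcal J(p)^{3/4}|s|^{1/2}.\tag{S2}$$

Fisher information is convex, and does not increase under convolution or under taking marginals. Thus $m_k(f)$ is well defined, and $m_k(f)\le\frac12\mathcal J(f)^{1/2}$ gives $\Phi>0$. The standard Gaussian $\phi$ has $\mathcal J(\phi)=d$ and $m_k(\phi)=(2\pi)^{-1/2}$, so $\Phi<\infty$.

We use the probability kernel $\kappa_\eta(w)\propto\exp(-\sqrt{1+|w/\eta|^2})$, which has two properties.

* **(a)** For any probability measure $f$, each derivative of $f*\kappa_\eta$ is bounded by a constant times $f*\kappa_\eta$. The constants do not depend on $f$.
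* **(b)** If the one-dimensional marginals of $f$ have Fisher information below a fixed bound, then $m_k(f*\kappa_\eta)=m_k(f)+O(\eta^{1/2})$, uniformly in $k$ and $f$. This follows from (S2).

## 2 Derivation of the bound for confined systems

### 2.1 Smoothing

Let $(x,v)\sim P$, and set $(x',v')=(x+\eta z_1,v+\eta z_2)$ with independent standard Gaussian vectors $z_1,z_2$. Apply (S1) to the average of $u(x',v')$ over $z_1,z_2$. Gaussian integration by parts gives

$$\mathbb E[z_2\cdot\nabla_xu]=\eta\,\mathbb E[\nabla_v\cdot\nabla_xu]=\mathbb E[z_1\cdot\nabla_vu].$$

Hence the law of $(x',v')$ is a steady state with force $\mathbb E[F-\eta z_1\,|\,x',v']$. Its information rate is at most $C+d\eta^2/2$.

As $\eta\to0$, the smoothed histogram converges weakly to $\rho$, together with its second moment. The upper limit of its entropy is thus at most $H$. We may therefore assume that $P$ is a smooth positive density with finite Fisher information.

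### 2.2 Splitting the force

Set $B=\nabla_v\log P$ and $A=F-B/2$. Both lie in $L^2(P)$, and (S1) becomes

$$\langle v\cdot\nabla_xu+A\cdot\nabla_vu\rangle=0.\tag{S3}$$

Take $u=\chi_n\Theta(P)$, where $\Theta$ is smooth and bounded with $0\le p\Theta'(p)\le1$. Let $\Gamma(p)=\int_0^pq\Theta'(q)\,dq\le p$. The first term of (S3) equals

$$\int\big(P\Theta(P)-\Gamma(P)\big)\,v\cdot\nabla_x\chi_n=O(1/n).$$

The second tends to $\langle P\Theta'(P)A\cdot B\rangle$, which must therefore vanish. Letting $p\Theta'(p)\to1$ gives $\langle A\cdot B\rangle=0$. By the inequality of arithmetic and geometric means,

$$C=\tfrac12\langle|A|^2\rangle+\tfrac18\langle|B|^2\rangle\ge\tfrac38\big(\langle|A|^2\rangle\langle|B|^2\rangle^2\big)^{1/3}.\tag{S4}$$

### 2.3 Transport to a Gaussian

We adapt the transport proof of the logarithmic Sobolev inequality [13]. Let $\phi_R$ be $\phi$ conditioned on the ball of radius $R$. By the Brenier–McCann theorem [14], there is a convex $U$ whose gradient maps $\rho$ to $\phi_R$, and whose Alexandrov Hessian $\mathsf M$ satisfies $\rho=\phi_R(\nabla U)\det\mathsf M$ almost everywhere. Since $\rho>0$, the function $U$ is $R$-Lipschitz on $\mathbb R^d$.

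Let $U_\eta$ be a mollification of $U$, and use $u=\chi(v/n)\,v\cdot\nabla U_\eta(x)$ in (S3), with $\chi\ge0$. Let $n\to\infty$ and then $\eta\to0$. The Hessians of $U_\eta$ are nonnegative and converge to $\mathsf M$ almost everywhere, so Fatou's lemma gives

$$\langle v\cdot\mathsf Mv\rangle\le-\langle A\cdot\nabla U\rangle\le\sqrt{d\langle|A|^2\rangle}.$$

For almost every $x$, integration by parts in $v$ gives $\mathbb E[B\cdot\mathsf M^{1/2}v\,|\,x]=-\mathrm{tr}\,\mathsf M^{1/2}$. Therefore

$$\mathbb E[v\cdot\mathsf Mv\,|\,x]\;\mathbb E[|B|^2\,|\,x]\ge(\mathrm{tr}\,\mathsf M^{1/2})^2\ge d^2(\det\mathsf M)^{1/d}.$$

Take logarithms, average over $x$, and apply Jensen's inequality. As $\langle\log\det\mathsf M\rangle=H(\phi_R)-H(\rho)$, the limit $R\to\infty$ yields

$$\langle|A|^2\rangle^{1/2}\langle|B|^2\rangle\ge d^{3/2}/\ell.$$

With (S4), this proves Eq. (3).

For the oscillator of Theorem 1, the coordinates are independent Gaussians with $\langle v_\mu^2\rangle=1/2\gamma$ and $\langle x_\mu^2\rangle=\gamma^{-3}=\ell^2$. Hence $C=3d\gamma/8$. ∎

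## 3 Derivation of the lower bound for weak patterns

From now on we work on $\mathbb T^d$, and set $\delta=\epsilon^{2/3}$ and $w=\delta v$.

### 3.1 Velocity components

Let $p_e$ be the law of $e\cdot v$ for a unit vector $e$. Test functions of $e\cdot v$ in (S1) show that, as distributions,

$$p_e'=2\,\mathbb E[F\cdot e\,|\,e\cdot v]\,p_e.\tag{S5}$$

Thus $p_e$ is an absolutely continuous density with $\mathcal J(p_e)\le8C$. By (S2), $\sup p_e\le\sqrt{2C}$.

### 3.2 Resonant test functions

For $q\in\mathbb Z^d\setminus\{0\}$ and $\zeta\in\mathbb R^d$, define

$$u_{q,\zeta}=\int_0^\infty\exp\Big(iq\cdot x+i(\zeta+qt)\cdot v-\frac12\int_0^t|\zeta+qt'|^2dt'\Big)dt.$$

On the integrand, $\mathcal L$ acts as $\partial_t$. Hence $\mathcal Lu_{q,\zeta}=-e^{iq\cdot x+i\zeta\cdot v}$, and (S1) gives

$$\langle e^{iq\cdot x+i\zeta\cdot v}\rangle=\langle F\cdot\nabla_vu_{q,\zeta}\rangle.\tag{S6}$$

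The modulus of $\nabla_vu_{q,\zeta}$ depends only on $s=\hat q\cdot v$. By Plancherel's theorem,

$$\int|\nabla_vu_{q,\zeta}|^2ds=\frac{2\pi}{|q|}\int_0^\infty|\zeta+qt|^2e^{-\int_0^t|\zeta+qt'|^2dt'}dt=\frac{2\pi}{|q|}.\tag{S7}$$

The Cauchy–Schwarz inequality and section 3.1 then give, uniformly in $\zeta$,

$$|\langle e^{iq\cdot x+i\zeta\cdot v}\rangle|^2\le\frac{2\pi}{|q|}(2C)^{3/2}.\tag{S8}$$

For $\zeta=0$, we write $\nabla_vu_{k,0}=e^{ik\cdot x}G_k(\hat k\cdot v)$, where

$$G_k(s)=ik\int_0^\infty t\,e^{i|k|st-|k|^2t^3/6}\,dt.$$

Two integrations by parts show that $G_k(s)=O((1+s^2)^{-1})$.

### 3.3 Expansion of the information rate

Fix a constant $M$ and a finite set $K=-K$ of nonzero wave vectors. Consider a steady state with histogram (4) and $C\le M\delta^2$. Let $f$ be the law of $w$, and write $m_k=m_k(f)=p_{\hat k}(0)/\delta$.

Take any measurable field $Z(w)$ with $|Z|\le M$, and any coefficients with $\lambda_{-k}=\bar\lambda_k$ and $|\lambda_k|\le M$. Define the real field

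$$Y=\delta^{1/2}\sum_{k\in K}\lambda_ke^{ik\cdot x}G_k(\hat k\cdot v).$$

**Lemma.** *With constants depending only on $K$ and $M$, we have $\langle|Y|\rangle=O(\delta^{3/2})$ and*

$$\frac C{\delta^2}=\Big\langle\frac{F\cdot Z}\delta-\frac{|Z|^2}2\Big\rangle+\sum_{k\in K}\Big(\lambda_k\bar g_k-\frac{\pi m_k|\lambda_k|^2}{|k|}\Big)+\mathcal D+O(\delta^{1/2}),\tag{S9}$$

*where $\mathcal D=\frac12\langle|\delta^{-1}(F-Y)-Z|^2\rangle\ge0$.*

*Proof.* Since $G_k$ is integrable and $\sup p_{\hat k}=O(\delta)$, we have $\langle|Y|\rangle=O(\delta^{3/2})$. With $X=\delta Z+Y$, we average the identity

$$\tfrac12|F|^2=F\cdot X-\tfrac12|X|^2+\tfrac12|F-X|^2.$$

The cross term $\delta\langle Z\cdot Y\rangle$ is $O(\delta^{5/2})$. By (S6) and $\epsilon=\delta^{3/2}$, we have $\langle F\cdot Y\rangle=\delta^2\sum_K\lambda_k\bar g_k$. It remains to compute

$$\langle|Y|^2\rangle=\delta\sum_{k,k'\in K}\lambda_k\bar\lambda_{k'}\langle e^{i(k-k')\cdot x}G_k\cdot\bar G_{k'}\rangle.$$

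For $k\ne k'$, insert the integrals defining $G_k$ and $G_{k'}$. The average becomes an absolutely convergent integral over $t,t'$ of the averages in (S8), with $q=k-k'$ and $\zeta=kt-k't'$. It is therefore $O(\delta^{3/2})$.

For $k=k'$, (S2) gives $p_{\hat k}(s)=\delta m_k+O(\delta^{3/2}|s|^{1/2})$. By (S7), the average is $2\pi\delta m_k/|k|+O(\delta^{3/2})$. Collecting terms gives (S9). ∎

### 3.4 Choice of the test fields

It suffices to consider steady states with $C\le(\Phi+1)\delta^2$. By section 3.1, the marginals of $f$ then have Fisher information at most $8(\Phi+1)$.

Fix $\theta\in(0,1)$, and choose $K$ such that $\sum_{k\notin K}|k||g_k|^2\le\theta^2$. By (b), we can fix $\eta$, independently of $\epsilon$, such that $f_1=f*\kappa_\eta$ obeys $|m_k(f_1)-m_k|\le\theta/\sqrt{2\pi}$. Set

$$f_2=(1-\theta)f_1+\theta\phi,\qquad n_k=\frac{m_k(f_2)}{1-\theta}\ge\max\Big(m_k,\frac\theta{\sqrt{2\pi}}\Big).$$

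We apply the Lemma with

$$\lambda_k=\frac{|k|g_k}{2\pi n_k},\qquad Z=\tfrac12\kappa_\eta*\nabla\log f_1.$$

Both are bounded independently of $\epsilon$; for $Z$, this follows from (a). Since $m_k\le n_k$, the $k$th term of the sum in (S9) is at least $|k||g_k|^2/4\pi n_k$.

Using $u=\frac12(\kappa_\eta*\log f_1)(\delta v)$ in (S1), we find

$$\langle F\cdot Z\rangle/\delta=-\tfrac14\int f_1\Delta\log f_1=\tfrac14\mathcal J(f_1).$$

By Jensen's inequality, $\mathcal D'=\frac18\mathcal J(f_1)-\frac12\langle|Z|^2\rangle$ is nonnegative.

Write $W=\frac18\mathcal J+\mathcal R$ for the two terms of Eq. (5). As $m_k(f_2)\ge\theta/\sqrt{2\pi}$, the modes outside $K$ contribute at most $\theta$ to $\mathcal R(f_2)$. Thus, as $\epsilon\to0$ at fixed $\theta$,

$$\frac C{\delta^2}\ge\tfrac18\mathcal J(f_1)+(1-\theta)\mathcal R(f_2)-\theta+\mathcal D+\mathcal D'-o(1).\tag{S10}$$

Convexity gives $\mathcal J(f_2)\le\mathcal J(f_1)+\theta d$, so

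$$\frac C{\delta^2}\ge(1-\theta)W(f_2)-(d+1)\theta+\mathcal D+\mathcal D'-o(1).\tag{S11}$$

Since $W(f_2)\ge\Phi$ and $\theta$ is arbitrary, $\liminf C_{\min}/\delta^2\ge\Phi$.

## 4 Construction of near-minimal steady states

### 4.1 The profile of slow particles

For an even $\psi\in C_c^\infty(\mathbb R)$ with $\int\psi=1$, let $\Psi(s)=\int_{-\infty}^st\psi(t)\,dt$. This function is also even and compactly supported. Define

$$Q(\psi)=\int\big(\tfrac18\psi'^2+\tfrac12\Psi^2\big)ds.$$

We claim that $Q$ can be brought arbitrarily close to $1/4\pi$. Consider the functions with Fourier transforms

$$\hat\psi_*=e^{-|\zeta|^3/6},\qquad\hat\Psi_*=-\tfrac12|\zeta|e^{-|\zeta|^3/6}.$$

They are smooth and even, and satisfy $\Psi_*'=s\psi_*$, $\psi_*\in L^1\cap H^1$ and $\int\psi_*=1$. Plancherel's theorem gives

$$Q(\psi_*)=\frac1{8\pi}\int\zeta^2e^{-|\zeta|^3/3}d\zeta=\frac1{4\pi}.$$

With an even cutoff $\chi$ equal to one near zero, put $\Psi_n=\chi(s/n)\Psi_*$ and $\psi_n=\Psi_n'/s$. Since $\Psi_*$ and $\Psi_*'$ are bounded, $\psi_n\to\psi_*$ in $L^1\cap H^1$. Also $\Psi_n\to\Psi_*$ in $L^2$. Normalizing $\psi_n$ proves the claim.

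Fix such a $\psi$, and set $\psi_k(s)=|k|^{1/3}\psi(|k|^{1/3}s)$ and $\Psi_k(s)=|k|^{-1/3}\Psi(|k|^{1/3}s)$. Then $\int\psi_k=1$, $\Psi_k'=s\psi_k$, and

$$\int\big(\tfrac18\psi_k'^2+\tfrac12|k|^2\Psi_k^2\big)ds=|k|\,Q(\psi).\tag{S12}$$

### 4.2 The steady state

Take $f$ with $W(f)$ close to $\Phi$, and replace it by $((1-\theta)f+\theta\phi)*\kappa_\eta$, choosing first $\theta$ and then $\eta$ small. By (a) and (b), $W(f)$ remains close to $\Phi$, all derivatives of $\log f$ are bounded, and $m_k=m_k(f)$ is bounded below uniformly in $k$.

Let $f_\delta(v)=\delta^df(\delta v)$. For each $k$, write $v=s\hat k+v_\perp$ and set $a_k=f_\delta(v_\perp)/\delta m_k$. This is a probability density on the hyperplane orthogonal to $k$. Define the real functions

$$P=f_\delta+\epsilon\sum_kg_ke^{ik\cdot x}\psi_k(s)\,a_k,\qquad j=\tfrac12\nabla_vP-i\epsilon\sum_kg_ke^{ik\cdot x}\,k\,\Psi_k(s)\,a_k.$$

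Then $\int P\,dv=1+\epsilon g$. Since $\Psi_k'=s\psi_k$, we also have

$$v\cdot\nabla_xP+\nabla_v\cdot j=\tfrac12\Delta_vP.$$

On the supports of $\psi_k$ and $\Psi_k$, the variable $s$ is bounded uniformly in $k$. There, $f_\delta(v_\perp)=(1+O(\delta))f_\delta(v)$. As $g_k$ decays rapidly,

$$P/f_\delta=1+O(\epsilon/\delta)=1+O(\epsilon^{1/3}).$$

For small $\epsilon$, $P$ is therefore positive, and it is a steady state with force $F=j/P$. The functions $P$ and $j$, and all their derivatives, are bounded by multiples of $f_\delta$. Hence $F$ is smooth and bounded, with bounded derivatives.

### 4.3 Its information rate

We have $C=(1+o(1))\frac12\int|j|^2/f_\delta$. By Parseval's identity in $x$, and since $\nabla a_k$ is orthogonal to $k$,

$$\frac12\int\frac{|j|^2}{f_\delta}=\frac{\delta^2}8\mathcal J(f)+\epsilon^2\sum_k|g_k|^2\int\frac{(\frac18\psi_k'^2+\frac12|k|^2\Psi_k^2)\,a_k^2+\frac18\psi_k^2|\nabla a_k|^2}{f_\delta}\,dv.$$

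On the relevant supports, $\int(a_k^2/f_\delta)\,dv_\perp=(1+O(\delta))/\delta m_k$ and $|\nabla a_k|=O(\delta)a_k$. Using (S12) and $\epsilon^2/\delta=\delta^2$, we obtain

$$\frac C{\delta^2}\longrightarrow\frac18\mathcal J(f)+Q(\psi)\sum_k\frac{|k||g_k|^2}{m_k}.$$

This is arbitrarily close to $\Phi$. Together with section 3, it proves Theorem 2. ∎

## 5 Forces and projections in near-minimal systems

We first note that if $W(f_n)\to\Phi$, then

$$\tfrac18\mathcal J(f_n)\to\Phi/3,\qquad\mathcal R(f_n)\to2\Phi/3.\tag{S13}$$

Indeed, let $(a,b)$ be a limit point of this pair, so that $a+b=\Phi$. The dilation $f_n\mapsto t^df_n(t\,\cdot)$ shows that $t^2a+b/t\ge\Phi$ for every $t>0$. The minimum is attained at $t=1$, which forces $b=2a$.

Now take a near-minimal family, so that $C/\delta^2\to\Phi$. In section 3.4, let $\theta\to0$ with $\epsilon$, so slowly that the $o(1)$ terms still vanish and $\langle|Y|\rangle=o(\delta)$. Then (S11) forces $W(f_2)\to\Phi$ and $\mathcal D,\mathcal D'\to0$.

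Set $F_0=\delta Z(\delta v)$. We find

$$\langle|F-F_0|\rangle\le\delta\sqrt{2\mathcal D}+\langle|Y|\rangle=o(\delta).\tag{S14}$$

By (S10) and (S13), $\limsup\frac18\mathcal J(f_1)\le\Phi/3$. The matching lower limit follows from (S13) and $\mathcal J(f_2)\le\mathcal J(f_1)+\theta d$. Since $\mathcal D'\to0$, we conclude that $\frac12\langle|F_0|^2\rangle/\delta^2\to\Phi/3$.

For a basis function $c$ and any $\Lambda>0$,

$$|\langle(F-F_0)c\rangle|\le\Lambda\langle|F-F_0|\rangle+\langle|F-F_0|^2\rangle^{1/2}\langle c^2\mathbf 1_{|c|>\Lambda}\rangle^{1/2}.$$

The mean square of $F-F_0$ is $O(\delta^2)$. Letting $\epsilon\to0$ and then $\Lambda\to\infty$ shows that the left side is $o(\delta)$. Bessel's inequality for $F_0$ then gives the bound on $C_b$. This proves Theorem 3. ∎

## 6 Solvable patterns

### 6.1 Bounds on $\Phi$

For every unit vector $e$, we have $S\cdot e\le\sum_k\nu_k|\hat k\cdot e|\le r$. Hence $|S|\le r$.

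Let $\bar m=\sum_k\nu_km_k(f)$. Integration by parts gives

$$2\bar m=-\int S\cdot\nabla f\le r\,\mathcal J(f)^{1/2},\tag{S15}$$

and Jensen's inequality gives $\mathcal R(f)\ge E/4\pi\bar m$. With $\beta=(E/4\pi r)^{1/3}$, it follows that

$$W(f)\ge\frac{\bar m^2}{2r^2}+\frac E{4\pi\bar m}\ge\frac32\beta^2.$$

For the upper bound, take $f\propto e^{-2t|w|}$. Then $\mathcal J(f)=4t^2$. For every direction,

$$2m_k=-\int\mathrm{sgn}(\hat k\cdot w)\,\hat k\cdot\nabla f=2tr_d.$$

Thus $W=t^2/2+E/4\pi tr_d$, and minimizing over $t$ completes the proof of Eq. (9).

### 6.2 The force

Suppose that $\Phi=\frac32\beta^2$, and take a near-minimal family. We apply the Lemma with

$$Z=-\beta S/r,\qquad\lambda_k=\frac{|k|g_k}{2\pi\beta r}.$$

By (S5), $\langle F\cdot\hat k\,\mathrm{sgn}(\hat k\cdot v)\rangle=-\delta m_k$. The first term of (S9) is therefore at least $(\beta/r)\sum_k\nu_km_k-\beta^2/2$. The second equals $\sum_{k\in K}\nu_k(2\beta^2-\beta m_k/r)$.

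The unknown $m_k$ cancel on $K$ and are nonnegative elsewhere. Hence

$$\frac C{\delta^2}\ge\frac32\beta^2-2\beta^2\sum_{k\notin K}\nu_k+\mathcal D-o(1).$$

The upper limit of $\mathcal D$ is thus arbitrarily small for large $K$. As in (S14), Eq. (7) follows with $F_0=-\delta\beta S(v)/r$, which is Eq. (10). Since $\frac12|F_0|^2\le\delta^2\Phi/3$, the last step of section 5 gives Eq. (8). This proves Theorem 4. ∎

### 6.3 Interacting particles

For the pattern (12), the wave vectors are $n(e_{i\mu}-e_{j\mu})$, with $i<j$ and $n\neq0$. They lie on $L=DN(N-1)/2$ lines of equal weight, so

$$E=\sqrt2\,LE_h,\qquad S_{i\mu}(w)=\frac1{\sqrt2L}\sum_{j\ne i}\mathrm{sgn}(w_{i\mu}-w_{j\mu}).$$

In the absence of ties, for each $\mu$ these sums take the values $N-1,N-3,\dots,1-N$ in some order. Hence $|S|$ is constant almost everywhere. Since $r=\max_eS(e)\cdot e$ and $|S|\le r$, this constant is $r$:

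$$r^2=\frac{DN(N^2-1)}{6L^2}.$$

Consider the density

$$f(w)\propto\exp\Big(-\frac{2\beta}r\sum_k\nu_k|\hat k\cdot w|\Big)$$

on the subspace of zero total velocity. There, $\nabla\log f=-2\beta S/r$, so $\mathcal J(f)=4\beta^2$. The equality in (S15) gives $\bar m=\beta r$. By permutation symmetry, all relevant $m_k$ equal $\bar m$. Therefore

$$W(f)=\frac{\beta^2}2+\frac E{4\pi\beta r}=\frac32\beta^2.$$

We extend $f$ to $\mathbb R^{ND}$ by a Gaussian factor in the total velocity. This leaves the relevant $m_k$ unchanged, and adds a Fisher information that vanishes as the Gaussian widens.

Thus $\Phi=\frac32\beta^2$, and Theorem 4 applies. Substituting $E$ and $r$ into Eqs. (9) and (10) gives Eqs. (13) and (14). ∎
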